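\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm,algpseudocode}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}

\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Reg}{\mathcal{R}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\tO}{\widetilde{\mathcal{O}}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Minimax Regret for Heavy-Tailed Generalized Linear Bandits,\\ with Applications to Nonlinear Bandits}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the generalized linear bandit (GLB) in dimension $d$ when the noise in round $t$ has conditional $(1+\epsilon)$-th moment at most $\nu_t^{1+\epsilon}$. We first give a one-pass algorithm for arbitrary changing action sets whose regret has leading term $\tO\big(d^{\frac{1+3\epsilon}{2(1+\epsilon)}}(\sum_t\nu_t^{1+\epsilon})^{\frac1{1+\epsilon}}\big)$, with no dependence on the link function. This improves the bound of Zheng, Wu, Zhou and Liu in the dimension, the moments and the link constants. Next, we prove a matching lower bound for constant $\nu_t$, which determines the minimax rate in this model. We also prove a lower bound for arms with fixed reward distributions. It matches the known finite-arm upper bound over a wide range and, for $\epsilon<1/2$, disproves a conjecture of Tajdini, Scarlett and Jamieson. Finally, we use the same estimator to remove the gap assumption for piecewise GLB and to obtain faster rates for smooth nonlinear bandits (NB).
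\end{abstract}

\section{Introduction}
In a bandit problem, a player repeatedly chooses an action, sees only that action's reward, and tries to keep the regret small. Large action sets become tractable when the rewards share a structure. The linear bandit (LB) takes the mean reward to be linear in a $d$-dimensional feature \cite{oful}. The generalized linear bandit (GLB) passes this linear form through a link function \cite{filippi}, and the nonlinear bandit (NB) asks only for smoothness. In applications such as finance and advertising the noise may have infinite variance, so one assumes only a moment of order $1+\epsilon$ with $\epsilon\in(0,1]$.

Zheng, Wu, Zhou and Liu \cite{zheng} recently treated these models under heavy-tailed martingale noise. Their central result \cite[Theorem 2]{zheng} is a one-pass GLB algorithm with regret
\begin{equation}\label{eq:old}
\tO\Big(d\,(1+KS)\,T^{\frac{1-\epsilon}{2(1+\epsilon)}}\sqrt{1+\textstyle\sum_{t\le T}\nu_t^2}\Big),
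\end{equation}
where $S$ bounds the parameter and $K$ is a self-concordance constant of the link. For constant $\nu_t$ this is $\tO(dT^{1/(1+\epsilon)})$, a rate often called optimal on the strength of a lower bound in \cite{shao}. However, Tajdini, Scarlett and Jamieson \cite{tajdini} observed that the noise moment in that lower bound grows with $d$. For LB with a fixed action set and independent noise, they placed the exponent of $d$ between $\frac{2\epsilon}{1+\epsilon}$ and $\frac{1+3\epsilon}{2(1+\epsilon)}$, and conjectured that the smaller value is correct. We show that in the model of \cite{zheng} the exponent is exactly the larger value.

\subsection{Main Contributions}
We propose the algorithm GLB-LHM, whose regret has leading term
\begin{equation}\label{eq:new}
\tO\Big(d^{\frac{1+3\epsilon}{2(1+\epsilon)}}\big(\textstyle\sum_{t\le T}\nu_t^{1+\epsilon}\big)^{\frac1{1+\epsilon}}\Big)
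\end{equation}
(Theorem~\ref{thm:regret}). Compared with \eqref{eq:old}, this saves a factor $d^{\frac{1-\epsilon}{2(1+\epsilon)}}(1+KS)$. The moment factor also improves. It is never larger, by H\"older's inequality, and it is smaller by up to $T^{\frac{1-\epsilon}{2(1+\epsilon)}}$ when a few rounds carry most of the noise.

We then prove that \eqref{eq:new} is optimal for constant $\nu_t$, even when the action set is always the unit ball (Theorem~\ref{thm:lower}). That construction uses noise whose law depends on the history, as the model of \cite{zheng} permits. A second construction (Theorem~\ref{thm:iid}) uses one fixed reward law per arm. It shows that the $n$-arm upper bound of \cite{tajdini} is tight for $T^5\le n\le e^{\sqrt d/4}$, and it refutes their conjecture for $\epsilon<1/2$. Table~\ref{tab} summarizes these results.

Finally, Theorems~\ref{thm:piece} and~\ref{thm:nb} improve the piecewise and nonlinear bounds of \cite{zheng} under weaker assumptions.

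\begin{table}[h]
\centering
\renewcommand{\arraystretch}{1.5}
\begin{tabular}{llcc}
\toprule
Setting & Bound & Previous & This paper\\
\midrule
Martingale noise, changing arms & upper & $d$ \cite{huang,wang,zheng} & $d^{\frac{1+3\epsilon}{2(1+\epsilon)}}$\\
Martingale noise & lower & $d^{\frac{2\epsilon}{1+\epsilon}}$ \cite{tajdini} & $d^{\frac{1+3\epsilon}{2(1+\epsilon)}}$\\
Fixed reward laws, $\epsilon<1/2$ & lower & $d^{\frac{2\epsilon}{1+\epsilon}}$ \cite{tajdini} & $d^{\frac{1+2\epsilon}{2(1+\epsilon)}}$\\
Fixed reward laws, $T^5\le n\le e^{\sqrt d/4}$ arms & lower & $(d\log n)^{\frac{\epsilon}{1+\epsilon}}$ \cite{tajdini} & $\sqrt d\,(\log n)^{\frac{\epsilon}{1+\epsilon}}$\\
\bottomrule
\end{tabular}
\caption{Coefficient of $T^{1/(1+\epsilon)}$ for unit moments, up to logarithms in $d$ and $T$.}\label{tab}
\end{table}

\subsection{Related Work}
Bubeck, Cesa-Bianchi and Lugosi \cite{bubeck} determined the heavy-tailed multi-armed rate, using rare large rewards for the lower bound. The rate $\tO(dT^{1/(1+\epsilon)})$ was obtained for LB in \cite{shao} and for GLB in \cite{xue}. Moment-aware bounds of the form \eqref{eq:old} come from adaptive Huber regression \cite{huang}. Wang et al.\ \cite{wang} made that method one-pass through online mirror descent (OMD); see \cite{zhang} for light-tailed GLB. Later work added corruption \cite{tani} and nondifferentiable links \cite{zheng2}, with dimension factors $d$ and $d^{3/2}$ respectively. The smaller factor of \cite{tajdini} relies on experimental design over a fixed action set. The gaps left there are still listed as open in \cite{wu}.

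Our update has the same clipped OMD form as in \cite{wang,zheng}, with different weights, threshold and analysis. The weights are capped online Lewis weights, a tool from row sampling \cite{cohen,woodruff}. Skipping observations of small width is borrowed from misspecified LB \cite{zhanghe}. Our lower bounds use the rare rewards of \cite{bubeck,shao,tajdini}, and Theorem~\ref{thm:iid} also uses nearly orthogonal random arms, as in \cite{du,lsw}.

For NB, Lu et al.\ \cite{lu} settled the heavy-tailed Lipschitz case in terms of the zooming dimension, and \cite{chowdhury,tajdini} studied heavy-tailed kernel bandits. We combine the bisection scheme of \cite{xarmed,zheng} with local polynomials, which \cite{liu} used under light tails.

\section{Preliminaries}
Write $\|x\|$ for the Euclidean norm, $\|x\|_M=\sqrt{x^\top Mx}$, and $B_d$ for the closed unit ball. The notation $\tO$ hides polylogarithmic factors for fixed $\epsilon$. Throughout,
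\[
p=1+\epsilon,\qquad q=\frac{1+\epsilon}{\epsilon}\ge 2,\qquad\text{so that}\qquad \frac1p+\frac1q=1,\qquad \frac12+\frac1q=\frac{1+3\epsilon}{2(1+\epsilon)}.
\]

\subsection{Generalized Linear Bandit with Heavy-tailed Noise}
In round $t\le T$ the player sees a set $\X_t$, which may depend on the past, and chooses $X_t\in\X_t$. The player then observes $\nu_t$ and
\[
r_t=\mu(\ip{X_t}{\theta_*})+\eta_t,\qquad \E[\eta_t\mid\F_{t-1}]=0,\qquad \E[|\eta_t|^p\mid\F_{t-1}]\le\nu_t^p .
\]
Here $\F_{t-1}$ contains the earlier rounds together with $\X_t$, $X_t$ and $\nu_t$. The regret is
\[
\Reg(T)=\sum_{t=1}^T\Delta_t,\qquad \Delta_t=\max_{x\in\X_t}\mu(\ip{x}{\theta_*})-\mu(\ip{X_t}{\theta_*}).
\]

\begin{assumption}\label{as:bd}
Each $\X_t$ is a nonempty compact subset of $B_d$, and $\theta_*\in\Theta=\{\theta:\|\theta\|\le S\}$ for a known $S>0$.
\end{assumption}

\begin{assumption}\label{as:link}
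The known link $\mu$ is continuously differentiable on $[-S,S]$, where $0<\kappa\le\mu'\le L$.
\end{assumption}

Let $K\ge0$ be any number such that
\begin{equation}\label{eq:K}
\mu'(z)\le2\mu'(z')\quad\text{whenever } z,z'\in[-S,S]\text{ and }K|z-z'|\le\tfrac12 .
\end{equation}
Such a number exists by uniform continuity. If $|\mu''|\le K\mu'$, then this $K$ qualifies because $e^{1/2}<2$. Our algorithm does not use $K$.

\subsection{Huber Loss}
We use the Huber loss with threshold $h$ only through its derivative
\[
\psi_h(z)=\max\{-h,\min\{z,h\}\}.
\]
This function is nondecreasing, $1$-Lipschitz, and equal to the identity on $[-h,h]$.

\section{Lewis-Weighted Huber Method in the GLB Problem}

\subsection{Algorithm and Upper Bound}
The algorithm takes a confidence level $\delta\in(0,1)$ and a misspecification level $\zeta\ge0$. We take $\zeta=0$ in all regret bounds before Section~\ref{sec:nb}. Set
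\begin{equation}\label{eq:par}
k=6d\log(2T),\qquad h=\frac1{12\big(\sqrt k+\log(1/\delta)\big)}\le\frac1{24},\qquad \rho_0=\max\Big\{\frac ST,\frac{\zeta}{\kappa h}\Big\}.
\end{equation}
The state is a pair $(\theta_t,V_t)$, which assigns to each arm the interval
\[
I_t(x)=\big\{z\in[-S,S]:|z-\ip{x}{\theta_t}|\le\|x\|_{V_t^{-1}}\big\}.
\]
For the chosen arm, let $\rho_t=\|X_t\|_{V_t^{-1}}$, and let $\kappa_t$ and $L_t$ be the minimum and maximum of $\mu'$ on $I_t(X_t)$. With the convention $1/0=\infty$, the update is
\begin{align}
w_t&=\min\Big\{\frac{h\kappa_t}{4L_t},\Big(\frac{h\kappa_t\rho_t}{\nu_t}\Big)^{q}\Big\},
& g_t&=\psi_h\Big(\frac{w_t\,(r_t-\mu(\ip{X_t}{\theta_t}))}{\kappa_t\rho_t}\Big),\label{eq:w}\\
V_{t+1}&=V_t+\frac{w_t}{\rho_t^2}X_tX_t^\top,
& \theta_{t+1}&=\arg\min_{\theta\in\Theta}\Big\|\theta-\theta_t-\frac{g_t}{\rho_t}V_{t+1}^{-1}X_t\Big\|_{V_{t+1}}.\label{eq:omd}
\end{align}

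\begin{algorithm}[h]
\caption{GLB with the Lewis-weighted Huber Method (GLB-LHM)}\label{alg}
\begin{algorithmic}[1]
\Require $T,\epsilon,S,\mu,\delta,\zeta$
\State set $k,h,\rho_0$ by \eqref{eq:par}, $\theta_1=0$ and $V_1=I_d/(4S^2)$, where $I_d$ is the identity matrix
\For{$t=1,\dots,T$}
\State select $X_t\in\arg\max_{x\in\X_t}\{\ip{x}{\theta_t}+\|x\|_{V_t^{-1}}\}$ and observe $r_t,\nu_t$
\State \textbf{if} $\rho_t>\rho_0$ \textbf{then} update by \eqref{eq:w} and \eqref{eq:omd}
\State \textbf{else} stay idle: $w_t=0$ and $(\theta_{t+1},V_{t+1})=(\theta_t,V_t)$
\EndFor
\end{algorithmic}
\end{algorithm}

No past data are stored. Apart from arm selection and the scalars $\kappa_t,L_t$, a round needs one rank-one update and one projection onto a ball, at cost $\mathcal O(d^3)$ as in \cite{wang,zheng}.

The exponent $q$ in \eqref{eq:w} is chosen so that the bias and the variance of the clipped step each add only $\mathcal O(h^2w_t)$ to the squared estimation error. The weights sum to at most $k$, so $h\approx k^{-1/2}$ keeps the confidence radius equal to one.

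\begin{theorem}\label{thm:conf}
Let the arms $X_t\in B_d$ be chosen by any rule, and let the estimator also be idle in any further rounds selected before the reward is seen. Suppose that in the other rounds $r_t=\mu(\ip{X_t}{\theta_*})+c_t+\eta_t$, where $c_t$ is $\F_{t-1}$-measurable and $|c_t|\le\zeta$. Under Assumptions~\ref{as:bd} and~\ref{as:link}, we always have $\sum_{t\le T}w_t\le k$, and with probability at least $1-\delta$,
\[
\|\theta_t-\theta_*\|_{V_t}\le1\qquad\text{for all }t\le T+1 .
\]
\end{theorem}

In a typical round $\Delta_t\le4\nu_tw_t^{1/q}/h$, and H\"older's inequality then gives the main upper bound.

\begin{theorem}\label{thm:regret}
Let $\bar\nu=\max_t\nu_t$. Under Assumptions~\ref{as:bd} and~\ref{as:link}, with probability at least $1-\delta$, GLB-LHM satisfies
\begin{equation}\label{eq:main}
\Reg(T)\le\frac{4k^{1/q}}{h}\Big(\sum_{t=1}^T\nu_t^p\Big)^{1/p}+2LS(1+N_0),\qquad
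N_0=\frac{4Lk}{\kappa h}+k\Big(\frac{4K\bar\nu}{\kappa h}\Big)^q .
\end{equation}
For $\delta=1/T$, the first term is \eqref{eq:new}.
\end{theorem}

For bounded $\bar\nu$ the second term is polylogarithmic in $T$, with $N_0=\tO(d^{3/2}L/\kappa+d^{1+q/2}(K\bar\nu/\kappa)^q)$. The proof of \eqref{eq:old} also has a lower-order term involving $\kappa$. When $\epsilon<1$, that term has smaller powers of $d$ and $1/\kappa$ than ours, but it grows like $T^{\frac{1-\epsilon}{1+\epsilon}}$.

\subsection{Lower Bounds}

\begin{theorem}\label{thm:lower}
There is an absolute constant $c>0$ with the following property. Let $\X_t=B_d$, $\nu_t=\nu$ and $\mu(z)=z$. For all $d,T\ge1$ and every algorithm, there is an instance with
\[
\E[\Reg(T)]\ge c\,\min\Big\{\sqrt\epsilon\,\nu\,d^{\frac{1+3\epsilon}{2(1+\epsilon)}}T^{\frac1{1+\epsilon}},\ \nu T,\ ST\Big\}.
\]
The same bound holds for every link satisfying Assumption~\ref{as:link} once $T\ge T_0(\mu,d,S,\nu,\epsilon)$.
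\end{theorem}

In this instance the environment usually returns the posterior mean of the reward, which tells the player almost nothing. Rare spikes supply the remaining difference. Since the centering follows the posterior, what the player has already learned does not speed up further learning.

\begin{corollary}\label{cor}
For $\mu(z)=z$ and $S=\nu_t=1$, the minimax expected regret is $\widetilde\Theta\big(\min\{T,\ d^{\frac{1+3\epsilon}{2(1+\epsilon)}}T^{\frac1{1+\epsilon}}\}\big)$ for all $d\ge 1$ and $T\ge2$.
\end{corollary}

We say that an instance has \emph{fixed reward laws} if its action set is fixed and every pull of an arm is a fresh sample from a law depending only on that arm. The hard instances of \cite{shao,tajdini} are of this kind.

\begin{theorem}\label{thm:iid}
There are absolute constants $c,d_0>0$ with the following property. Let $T\ge d\ge d_0$, $T^5\le n\le e^{\sqrt d/4}$, $\nu_t=\nu$ and $\mu(z)=z$. There is a set of $n$ arms in $B_d$ on which every algorithm has an instance with fixed reward laws and
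\[
\E[\Reg(T)]\ge c\,\min\Big\{\nu\sqrt{\frac d{\log T}}\,(\log n)^{\frac\epsilon{1+\epsilon}}\,T^{\frac1{1+\epsilon}},\ ST\Big\}.
\]
\end{theorem}

This matches the upper bound $\tO(\sqrt d(\log n)^{1/q}T^{1/p})$ of \cite{tajdini}. Now take $S=\nu=1$, $n=\lfloor e^{\sqrt d/4}\rfloor$ and $T=\lceil d^C\rceil$ for any fixed $C\ge q$. The lower bound becomes $\widetilde\Omega(d^{\frac{1+2\epsilon}{2(1+\epsilon)}}T^{1/p})$. For $\epsilon<1/2$ it exceeds the conjectured rate $d^{\frac{2\epsilon}{1+\epsilon}}T^{1/p}$ by a power of $d$.

\section{Piecewise GLB}
Following \cite{zheng}, let the arms be partitioned into known pieces $\mathcal A^1,\dots,\mathcal A^m$, with mean reward $\mu_i(\ip{x}{\theta_*^i})$ on $\mathcal A^i$. Each piece satisfies Assumptions~\ref{as:bd} and~\ref{as:link} and condition \eqref{eq:K} with common constants, except that $\X_t\cap\mathcal A^i$ may be empty.

The algorithm PGLB-LHM keeps one estimator per piece, with confidence level $\delta/m$. It selects $i$ and $x\in\X_t\cap\mathcal A^i$ to maximize $\mu_i(\max I_t^i(x))$, and it updates only estimator $i$.

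\begin{theorem}\label{thm:piece}
Compute $h$ and $N_0$ with $\delta/m$ in place of $\delta$. With probability at least $1-\delta$, PGLB-LHM satisfies
\[
\Reg(T)\le\frac{4(mk)^{1/q}}h\Big(\sum_{t=1}^T\nu_t^p\Big)^{1/p}+2LS(1+mN_0).
\]
\end{theorem}

For $\nu_t\le\nu$, the leading term is $\tO(m^{1/q}d^{1/2+1/q}\nu T^{1/p})$. The bound in \cite[Theorem 3]{zheng} is $\tO(m(1+\frac{L^2S}{a\kappa})d(1+KS)\nu T^{1/p})$ and requires a gap $a>0$ between the best piece and the others. We need no gap, and $m^{1/q}$ is the same dependence as for $m$ unrelated arms \cite{bubeck}.

\section{Nonlinear Bandit}\label{sec:nb}
Let $r_t=b(X_t)+\eta_t$ on a fixed compact set $\X\subset[-1,1]^d$, such as $B_d$, with $\nu_t\le\nu$. Regret is measured against a maximizer $X^*$ of $b$.

\begin{assumption}\label{as:smooth}
There are known $s,H>0$ with the following property. For every $z\in\X$, some polynomial $P_z$ of degree less than $s$, whose coefficient vector has norm at most $H$, satisfies $|b(x)-P_z(x)|\le H\|x-z\|_\infty^s$ for all $x\in\X$.
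\end{assumption}

\begin{assumption}[optional]\label{as:growth}
For some unknown $C_1,C_2>0$, we have $b(X^*)-b(x)\ge C_1\|x-X^*\|_\infty^{C_2}$ on $\X$.
\end{assumption}

Let $D$ be the number of monomials of degree less than $s$, and let $\phi(x)\in B_D$ be the vector of these monomials divided by $\sqrt D$. A \emph{cell} of level $j$ is a closed dyadic subcube of $[-1,1]^d$ that has side $2^{1-j}$ and meets $\X$. Put $\zeta_j=H2^{(1-j)s}$ and $n_j=\lceil2^{jsq}\rceil$. Each cell $A$ has its own estimator $(\theta^A,V^A)$ in dimension $D$, with the identity link, $S=\sqrt DH$, $\delta=T^{-2}$ and $\zeta=\zeta_{j(A)}$, where $j(A)$ is its level.

\begin{algorithm}[h]
\caption{NB with the Lewis-weighted Huber Method (NB-LHM)}
\begin{algorithmic}[1]
\State activate the cell $[-1,1]^d$
\For{$t=1,\dots,T$}
\State select an active $A$ and $x\in A\cap\X$ maximizing $\ip{\phi(x)}{\theta^A}+\|\phi(x)\|_{(V^A)^{-1}}+\zeta_{j(A)}$
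\State pull $X_t=x$ and pass $(\phi(X_t),r_t,\nu_t)$ to the estimator of $A$
\State \textbf{if} $A$ has been selected $n_{j(A)}$ times \textbf{then} replace it by its subcells of level $j(A)+1$
\EndFor
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:nb}
Suppose Assumption~\ref{as:smooth} holds. Let $d_*=d\max\{1/s-1/C_2,\,0\}$ if Assumption~\ref{as:growth} holds, and $d_*=d/s$ otherwise. For every $\epsilon\in(0,1]$, NB-LHM satisfies
\[
\E[\Reg(T)]\le\tO\big(T^{1-\frac1{q+d_*}}\big),
\]
where the constants may depend on every parameter except $T$.
\end{theorem}

Theorem 4 of \cite{zheng} concerns Lipschitz $b$ on $B_d$ under Assumption~\ref{as:growth}, so that $s=1$ and $C_2\ge1$. It requires $\epsilon>d/(d+4)$ and gives regret $\tO(T^\alpha)$, where
\[
1-\alpha=\frac{1-(d+2)(\frac12-\frac1q)}{(d+2)(C_2-1)+3}\le\frac{2}{q(d_*+3)}<\frac1{q+d_*}.
\]
Our exponent is therefore always smaller. For $s\le1$ it equals the zooming exponent of \cite{lu}, so we claim a new exponent only for $s>1$.

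For example, $s=C_2=2$ gives $\tO(T^{1/(1+\epsilon)})$ in every dimension. Without Assumption~\ref{as:growth} the exponent is $\frac{s+d\epsilon}{s(1+\epsilon)+d\epsilon}$. By Sobolev embedding, this covers Mat\'ern kernel bandits of noninteger smoothness $s$ on $[0,1]^d$. There it equals the exponent in the lower bound of \cite{chowdhury}, and for $\epsilon<1$ it improves the exponent $1-\frac{\epsilon}{1+\epsilon}\cdot\frac{2s}{2s+d}$ of \cite{tajdini}.

\section{Conclusion and Future Work}
Under heavy-tailed martingale noise, the minimax regret of GLB has leading order $\nu d^{\frac{1+3\epsilon}{2(1+\epsilon)}}T^{\frac1{1+\epsilon}}$ up to logarithms, and a one-pass algorithm attains it. The same estimator improves the piecewise and nonlinear bounds. We have not determined the rate for the smaller class of instances with fixed reward laws and arbitrarily many arms. There the exponent of $d$ lies between $\max\{\frac{2\epsilon}{1+\epsilon},\frac{1+2\epsilon}{2(1+\epsilon)}\}$ and $\frac{1+3\epsilon}{2(1+\epsilon)}$. It would also be useful to reduce $N_0$ and to obtain \eqref{eq:new} without observing $\nu_t$.

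\appendix

\section{Error Estimation Analysis}
We work in the setting of Theorem~\ref{thm:conf}. Write $\Phi_t=\|\theta_t-\theta_*\|_{V_t}^2$ and $\E_t=\E[\,\cdot\mid\F_{t-1}]$.

\begin{lemma}[weight budget]\label{lem:budget}
$\sum_{t\le T}w_t\le k$.
\end{lemma}
\begin{proof}
The matrix determinant lemma gives $\det V_{t+1}=(1+w_t)\det V_t$. We have $w_t\le1/4$, and $\rho_t>S/T$ whenever $w_t>0$. Hence $\operatorname{tr}(4S^2V_{T+1})\le d+T^3$. By the AM--GM inequality,
\[
\sum_tw_t\le2\sum_t\log(1+w_t)=2\log\det(4S^2V_{T+1})\le2d\log(1+T^3/d)\le k.\qedhere
\]
\end{proof}

\begin{lemma}[one step]\label{lem:step}
Let $\gamma=1/(6h)$. On the event $\Phi_t\le1$,
\[
\E_t\exp\big(\gamma(\Phi_{t+1}-\Phi_t)\big)\le\exp(41\gamma h^2w_t).
\]
\end{lemma}
\begin{proof}
The claim is trivial in an idle round. Otherwise write $w=w_t$, $g=g_t$, $y=X_t/\rho_t$ and $u=\ip{y}{\theta_*-\theta_t}$. Then $\|y\|_{V_{t+1}^{-1}}\le\|y\|_{V_t^{-1}}=1$ and $|u|\le1$. Projection onto $\Theta$ does not increase the $V_{t+1}$-distance to $\theta_*$, so
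\begin{equation}\label{eq:pot}
\Phi_{t+1}\le\|\theta_t+gV_{t+1}^{-1}y-\theta_*\|_{V_{t+1}}^2\le\Phi_t+wu^2-2gu+g^2 .
\end{equation}

\emph{The clipped step.} Both $\ip{X_t}{\theta_*}$ and $\ip{X_t}{\theta_t}$ lie in $I_t(X_t)$. By the mean value theorem there is $z\in I_t(X_t)$ such that $g=\psi_h(au+\beta+\xi)$, where
\[
a=\frac{w\mu'(z)}{\kappa_t}\in\Big[w,\frac h4\Big],\qquad \beta=\frac{wc_t}{\kappa_t\rho_t},\qquad \xi=\frac{w\eta_t}{\kappa_t\rho_t}.
\]
Since $\rho_t>\rho_0$, we have $|\beta|\le wh\le h/4$. Since $\nu_t/(\kappa_t\rho_t)\le hw^{-1/q}$ by \eqref{eq:w},
\[
\E_t\xi=0,\qquad \E_t|\xi|^p\le h^pw^{p-p/q}=h^pw .
\]
Put $\xi'=g-au-\beta$. As $|au+\beta|\le h/2$, the properties of $\psi_h$ give
\[
|\xi'|\le\min\{|\xi|,3h/2\},\qquad |\xi'-\xi|\le|\xi|\,\mathbf 1\{|\xi|>h/2\}.
\]
Consequently $|\E_t\xi'|\le(2/h)^{p-1}h^pw\le2hw$ and $\E_t\xi'^2\le(3h/2)^{2-p}h^pw\le\frac32h^2w$. For $e=g-au=\beta+\xi'$ we obtain
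\begin{equation}\label{eq:e}
|e|\le2h,\qquad |\E_te|\le3hw,\qquad \E_te^2\le4h^2w .
\end{equation}

\emph{The potential.} Substitute $g=au+e$ in \eqref{eq:pot}. Since $w-2a+a^2\le-w/2$,
\[
\Phi_{t+1}-\Phi_t\le-\tfrac12wu^2+Y,\qquad Y=-2(1-a)ue+e^2 .
\]
By \eqref{eq:e} and $h\le1/24$, we have $|Y|\le6h$ and
\begin{align*}
\E_tY&\le6hw|u|+4h^2w\le\tfrac14wu^2+40h^2w,\\
\gamma\,\E_tY^2&\le\gamma\,(8u^2\E_te^2+2\E_te^4)\le32\gamma h^2w(u^2+h^2)\le\tfrac14w(u^2+h^2).
\end{align*}
Since $\exp(x)\le1+x+x^2$ for $|x|\le1$, it follows that
\[
\E_t\exp(\gamma Y)\le\exp\big(\gamma(\tfrac12wu^2+41h^2w)\big).
\]
Multiplying by $\exp(-\gamma wu^2/2)$ proves the claim.
\end{proof}

\section{Proof of Theorem~\ref{thm:conf}}
The first claim is Lemma~\ref{lem:budget}. Let $\tau$ be the first $t$ with $\Phi_t>1$, or $\infty$ if there is none. By Lemma~\ref{lem:step},
\[
\exp\Big(\gamma\Big(\Phi_{t\wedge\tau}-\Phi_1-41h^2\sum_{i<t\wedge\tau}w_i\Big)\Big)
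\]
is a nonnegative supermartingale starting at $1$. By Ville's inequality it stays below $1/\delta$ with probability at least $1-\delta$. We have $\Phi_1\le1/4$ and $h\sqrt k\le1/12$. On that event, therefore, for all $t\le T+1$,
\[
\Phi_{t\wedge\tau}\le\tfrac14+41h^2k+6h\log(1/\delta)\le\tfrac14+6h\big(\sqrt k+\log(1/\delta)\big)=\tfrac34 .
\]
This rules out $\tau\le T+1$.\qed

\section{Proof of Theorem~\ref{thm:regret}}\label{app:regret}
Work on the event of Theorem~\ref{thm:conf}, and let $X_t^*$ be an optimal arm. The selection rule gives
\[
\ip{X_t}{\theta_t}-\rho_t\le\ip{X_t}{\theta_*}\le\ip{X_t^*}{\theta_*}\le\ip{X_t^*}{\theta_t}+\|X_t^*\|_{V_t^{-1}}\le\ip{X_t}{\theta_t}+\rho_t .
\]
Thus $\ip{X_t}{\theta_*}$ and $\ip{X_t^*}{\theta_*}$ both lie in $I_t(X_t)$, and
\begin{equation}\label{eq:inst}
\Delta_t\le\min\{2L_t\rho_t,\,2LS\}.
\end{equation}
Assign each round to the first of the following cases that applies.

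$1^\circ$ \emph{$\rho_t\le S/T$.} These rounds contribute at most $2LS$ in total.

$2^\circ$ \emph{$w_t=h\kappa_t/(4L_t)$.} Then $w_t\ge h\kappa/(4L)$. By Lemma~\ref{lem:budget} there are at most $4Lk/(\kappa h)$ such rounds.

In the remaining cases, $w_t=(h\kappa_t\rho_t/\nu_t)^q$.

$3^\circ$ \emph{$L_t>2\kappa_t$.} The interval $I_t(X_t)$ has length at most $2\rho_t$, so \eqref{eq:K} forces $4K\rho_t>1$. Then $w_t\ge(h\kappa/(4K\bar\nu))^q$, and there are at most $k(4K\bar\nu/(\kappa h))^q$ such rounds.

$4^\circ$ \emph{$L_t\le2\kappa_t$.} Then $\Delta_t\le4\kappa_t\rho_t=4\nu_tw_t^{1/q}/h$. By H\"older's inequality these rounds contribute at most
\[
\frac4h\Big(\sum_t\nu_t^p\Big)^{1/p}\Big(\sum_tw_t\Big)^{1/q}\le\frac{4k^{1/q}}h\Big(\sum_t\nu_t^p\Big)^{1/p}.
\]
Charging $2LS$ to each round in cases $2^\circ$ and $3^\circ$ gives \eqref{eq:main}.\qed

\section{Useful Properties of the Prior}
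Let $\Pi$ be the standard Gaussian measure conditioned on $[-1,1]^d$. It is symmetric, and each coordinate has mean absolute value at least $\int_0^1x\exp(-x^2/2)\,dx>1/3$. Hence $G\sim\Pi$ satisfies
\begin{equation}\label{eq:norm}
\|G\|\le\sqrt d,\qquad \E\|G\|\ge\E\|G\|_1/\sqrt d\ge\sqrt d/3 .
\end{equation}

\begin{lemma}\label{lem:prior}
Let $\Pi'$ be a probability measure whose density with respect to $\Pi$ is log-concave on the cube, and let $\bar g$ be its mean. Then
\begin{enumerate}
\item[(i)] $\E_{\Pi'}\exp\ip{v}{G-\bar g}\le\exp(\|v\|^2/2)$ for all $v\in\mathbb R^d$;
\item[(ii)] $\|\bar g\|^2\le2\KL(\Pi'\|\Pi)$.
\end{enumerate}
\end{lemma}
\begin{proof}
By the Brascamp--Lieb inequality \cite{bl}, a probability measure with a log-concave density relative to the standard Gaussian has covariance at most the identity. This applies to every exponential tilt of $\Pi'$. The Hessian of the log moment generating function of $\Pi'$ is therefore at most the identity everywhere, which gives (i).

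The Donsker--Varadhan inequality, with (i) applied to $\Pi$, gives $\ip{v}{\bar g}\le\KL(\Pi'\|\Pi)+\|v\|^2/2$. Taking $v=\bar g$ gives (ii).
\end{proof}

\section{Proofs of Theorem~\ref{thm:lower} and Corollary~\ref{cor}}

\paragraph{The spike laws.} Let $\sigma>0$ satisfy $\sigma\sqrt d\le\min\{S,\nu/6\}$; its value is fixed below. Put
\[
\lambda=(2\sigma/\nu)^q\le\tfrac19,\qquad \pi_j=\lambda|j|^q\quad(j\in\mathbb Z),\qquad z_j=\sigma j/\pi_j\quad(j\ne0).
\]
The points $z_j$ are distinct and nonzero, and $\pi_j\le1$ for $|j|\le3\sqrt d$. For such $j\neq0$, let $P_j$ put mass $\pi_j$ at $z_j$ and the rest at $0$. Let $P_0$ be the point mass at $0$. Then $P_j$ has mean $\sigma j$. Since $q(p-1)=p$, its $p$-th absolute moment is at most $(\nu/2)^p$.

For real $|v|\le2\sqrt d$, interpolate linearly:
\[
P_v=\sum_j\Lambda(v-j)P_j,\qquad \Lambda(x)=\max\{1-|x|,0\}.
\]
The law $P_v$ has mean $\sigma v$ and, by Minkowski's inequality, central $p$-th moment at most $\nu^p$.

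The probability of each atom is log-concave in $v$. Indeed, $P_v(z_j)=\pi_j\Lambda(v-j)$ is a tent function. Also $P_v(0)$ is nonnegative and concave, being one minus the piecewise linear interpolant of the convex function $\lambda|v|^q$.

\paragraph{The environment.} Draw $G\sim\Pi$ and set $\theta_*=\sigma G$. Given the history $\mathcal H_t=(X_i,r_i)_{i<t}$, define recursively
\[
\Pi_t(dg)\propto\prod_{i<t}P_{\ip{X_i}{g-\bar G_i}}\big(r_i-\sigma\ip{X_i}{\bar G_i}\big)\,\Pi(dg),\qquad \bar G_t=\int g\,\Pi_t(dg).
\]
If the normalizing constant vanishes, which has probability zero, put $\bar G_t=0$. The reward is
\[
r_t=\sigma\ip{X_t}{\bar G_t}+Z_t,\qquad Z_t\sim P_{v_t},\qquad v_t=\ip{X_t}{G-\bar G_t}\in[-2\sqrt d,2\sqrt d].
\]
For every fixed value of $G$, the reward has conditional mean $\ip{X_t}{\theta_*}$ and conditional central $p$-th moment at most $\nu^p$. Each value of $G$ thus defines a valid instance.

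The construction does not depend on the algorithm, so we may fix the algorithm's random seed. Then $X_t$ is a function of $\mathcal H_t$, and $\Pi_t$ is the posterior law of $G$. It satisfies the hypothesis of Lemma~\ref{lem:prior}.

\paragraph{Information per round.} Define a law $Q$ by $Q(0)=1-\lambda$ and $Q(z_j)=\lambda2^{-|j|-1}$ for $j\ne0$. With the first summand read as zero when $j=0$,
\[
\KL(P_j\|Q)\le\pi_j\log\big(|j|^q2^{|j|+1}\big)+\log\frac1{1-\lambda}\le\lambda\big((q+2)|j|^{q+1}+2\big).
\]
By convexity, $\KL(P_v\|Q)\le(q+4)\lambda(1+|v|)^{q+1}$.

By Lemma~\ref{lem:prior}(i), $v_t$ is $1$-sub-Gaussian given $\mathcal H_t$, so its conditional $L^{q+1}$ norm is $\mathcal O(\sqrt q)$. Mutual information is at most the average divergence from any fixed reference law. Hence, for an absolute constant $C_0$,
\[
\mathrm I(G;r_t\mid\mathcal H_t)\le\E\,\KL(P_{v_t}\|Q)\le(C_0\sqrt q)^q\lambda .
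\]
Now choose
\[
\sigma=\min\Big\{\frac{\nu}{2C_0\sqrt q}\Big(\frac d{72T}\Big)^{1/q},\ \frac{\nu}{6\sqrt d},\ \frac S{\sqrt d}\Big\}.
\]
The chain rule gives $\mathrm I(G;\mathcal H_t)\le d/72$ for $t\le T$. By Lemma~\ref{lem:prior}(ii), $\E\|\bar G_t\|^2\le d/36$.

\paragraph{Regret.} Using \eqref{eq:norm},
\[
\E\Delta_t=\sigma\big(\E\|G\|-\E\ip{X_t}{\bar G_t}\big)\ge\sigma\Big(\frac{\sqrt d}3-\frac{\sqrt d}6\Big).
\]
Some value of $G$ therefore has $\E[\Reg(T)]\ge\sigma\sqrt d\,T/6$. Since $q\le2/\epsilon$ and $72^{1/q}\le9$, this is the stated bound.

\paragraph{General links.} Run the construction with $\nu/2$ in place of $\nu$, and call its rewards $r_t'$. As $T\to\infty$ with everything else fixed, $\sigma=\mathcal O(T^{-1/q})$. Take $\theta_*=\sigma G/\mu'(0)$, which lies in $\Theta$ for large $T$. Uniformly in $X_t$ and $G$,
\[
e_t:=\mu(\ip{X_t}{\theta_*})-\mu(0)-\sigma\ip{X_t}{G}=o(\sigma).
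\]
Let $Z_t'$ equal $e_t/\pi_t'$ with probability $\pi_t'=(4|e_t|/\nu)^q=o(1/T)$, and $0$ otherwise. It has mean $e_t$ and centered $L^p$ norm at most $\nu/2$. Thus $r_t=\mu(0)+r_t'+Z_t'$ is a valid reward for the link $\mu$.

With probability $1-o(1)$ all the $Z_t'$ vanish. The run then coincides with a run on the linear instance, with rewards shifted by $\mu(0)$. On this event each $\Delta_t$ is $1+o(1)$ times its linear counterpart, which lies in $[0,2\sigma\sqrt d]$. The expected regret is therefore at least $(1/6-o(1))\sigma\sqrt d\,T$.\qed

\medskip\noindent\emph{Remark.} The moment condition in \cite{zheng} is written as an equality, and the theorem holds in that form too. With probability $\omega$, replace the noise by a symmetric two-point variable whose size makes the moment exactly $\nu^p$. This changes the run with probability at most $\omega T$, and $\omega>0$ is arbitrary.

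\begin{proof}[Proof of Corollary~\ref{cor}]
The lower bound is Theorem~\ref{thm:lower}. If $T\le d^{1+q/2}$, the minimum equals $T$, and $\Reg(T)\le2T$ always holds. Otherwise $d^{1/2+1/q}T^{1/p}\ge d^{1+q/2}\ge d^2$. Apply Theorem~\ref{thm:regret} with $K=0$ and $\delta=1/T$. The leading term absorbs $N_0=\tO(d^{3/2})$, and the failure event adds at most $2$ to the expectation.
\end{proof}

\section{Proof of Theorem~\ref{thm:iid}}
Put
\[
\ell=\lfloor\tfrac14\log_2n\rfloor,\qquad R=\sqrt{\log n},\qquad N=\lceil8R^2\rceil,\qquad u=1+\sqrt{6\log T}.
\]
For $d_0$ large enough, the hypotheses imply
\[
\tfrac14\log n\le\ell\le T,\qquad N\le T,\qquad u\le\sqrt d/20,\qquad 2\log(16\cdot2^\ell)\le R^2 .
\]

\paragraph{The arms.} Draw $G_1,\dots,G_n$ independently from $\Pi$. Let $x_i=G_i/\sqrt d\in B_d$, and let $\widehat\Pi$ be the uniform law on the $G_i$. We claim that the following hold together with positive probability.
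\begin{enumerate}
\item[(a)] $\|G_i\|^2\ge d/10$ for all $i$.
\item[(b)] For every $v$ with $\|v\|\le R$, fewer than $N$ arms satisfy $|\ip{x_i}{v}|>1$.
\item[(c)] $|\widehat\Pi(A)-\Pi(A)|\le2^{-\ell}/16$ for every intersection $A$ of at most $3T$ half-spaces.
\end{enumerate}
We show that each fails with probability tending to zero as $d_0\to\infty$.

For (a), $\E\|G_i\|^2\ge d/9$ by \eqref{eq:norm}. Hoeffding's inequality and a union bound give failure probability at most $n\exp(-\Omega(d))$.

If (b) fails, there are $N$ distinct indices and signs for which $W=N^{-1/2}\sum\pm G_i$ satisfies $\|W\|^2>Nd/R^2$. For fixed indices and signs, Lemma~\ref{lem:prior}(i) gives $\E\exp\ip{a}{W}\le\exp(\|a\|^2/2)$. Averaging over a vector $a$ with independent $\mathcal N(0,1/2)$ coordinates yields $\E\exp(\|W\|^2/4)\le2^{d/2}$. Since $\log(2n)\le2R^2\le d/(8R^2)$, the failure probability is at most
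\[
(2n)^N2^{d/2}\exp\big(-Nd/(4R^2)\big)\le2^{d/2}\exp(-d).
\]

For (c) we use two standard facts. Intersections of $3T$ open or closed half-spaces in $\mathbb R^d$ have VC dimension $\mathcal O(dT\log T)$ \cite{blumer}. Over a class of VC dimension $V$, the expected uniform deviation of an empirical measure on $n$ points is $\mathcal O(\sqrt{V/n})$ \cite[Theorem 8.3.23]{vershynin}. By Markov's inequality, (c) fails with probability
\[
\mathcal O\big(n^{1/4}\sqrt{dT\log T/n}\big)=\mathcal O\big(T^{-1/4}\sqrt{\log T}\big).
\]
From now on, fix arms satisfying (a)--(c).

\paragraph{The instances.} Let $\lambda=\ell/(16T)$ and $\sigma=\min\{\nu\lambda^{1/q}/(2u),\,S/\sqrt d\}$. For $g\in[-1,1]^d$, set $\theta_*=\sigma g$. Call an arm $x$ \emph{exposed} if $|\ip{x}{g}|>u$. An exposed arm returns its mean without noise. Any other arm $x$, when pulled in round $t$, returns
\begin{equation}\label{eq:bit}
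J_t\,\frac{\sigma u}\lambda\,\operatorname{sign}(\ip{x}{g}-U_t),
\end{equation}
where the variables $J_t\sim\mathrm{Bernoulli}(\lambda)$ and $U_t\sim\mathrm{Uniform}[-u,u]$ are all independent, and $\operatorname{sign}0=1$. This reward has mean $\sigma\ip{x}{g}$ and $L^p$ norm $\sigma u\lambda^{-1/q}\le\nu/2$. The instance is therefore valid and has fixed reward laws.

Consider the auxiliary game in which \eqref{eq:bit} is used for all arms. The two games agree until an exposed arm is pulled. Hence the event $E$ that no exposed arm is pulled is the same in both, and we bound its probability in the auxiliary game.

\paragraph{A decision tree.} Fix the algorithm's seed and a sequence $(J_t,U_t)_{t\le T}$ with $\sum_tJ_t\le\ell$. By Markov's inequality this condition has probability at least $15/16$.

The game is now a binary tree of depth at most $\ell$, whose nodes are the strings of signs seen so far. For a node $\omega$, let $C_\omega$ be the set of $g$ leading to it. This is an intersection of at most $\ell$ half-spaces. Let $Q_\omega$ be the set of arms pulled while at $\omega$, including the pull that produces the next sign.

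We first take $g\sim\Pi$. Call $\omega$ \emph{heavy} if $\Pi(C_\omega)\ge2^{-\ell}/16$. The leaf reached is heavy with probability at least $15/16$, and all ancestors of a heavy node are heavy. For heavy $\omega$, let $\bar g_\omega$ be the mean of $\Pi(\cdot\mid C_\omega)$. Since $C_\omega$ is convex, Lemma~\ref{lem:prior}(ii) gives $\|\bar g_\omega\|^2\le2\log(1/\Pi(C_\omega))\le R^2$. By (b), the list
\[
\mathcal L_\omega=\{x_i:|\ip{x_i}{\bar g_\omega}|>1\}
\]
has fewer than $N$ elements. The list at the root is empty. For heavy $\omega$, define
\[
F_\omega=\Big(Q_\omega\cup\bigcup_{\omega'\text{ a heavy child of }\omega}\mathcal L_{\omega'}\Big)\setminus\mathcal L_\omega,\qquad |F_\omega|\le T+2N\le3T .
\]
Every $x\in Q_\omega$ belongs to $F_{\omega''}$ for some node $\omega''$ on the path from the root to $\omega$: take the last node on this path whose list omits $x$.

Each $x\in F_\omega$ has $|\ip{x}{\bar g_\omega}|\le1$. Hence Lemma~\ref{lem:prior}(i) gives
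\[
\Pi(x\text{ is exposed}\mid C_\omega)\le2\exp(-(u-1)^2/2)=2T^{-3}.
\]
The sets $C_\omega$ at any one depth are disjoint, so
\[
\Pi(E^c)\le\tfrac1{16}+(\ell+1)\cdot3T\cdot2T^{-3}\le\tfrac18 .
\]

\paragraph{Planting an arm.} Within each leaf, $E$ is an intersection of at most $\ell+2T\le3T$ half-spaces. There are at most $2^\ell$ leaves, so (c) gives $\widehat\Pi(E)\ge7/8-1/16=13/16$.

Now draw $g\sim\widehat\Pi$, and average over the seed and $(J_t,U_t)_{t\le T}$. The event $E$ has probability at least $\frac{15}{16}\cdot\frac{13}{16}>\frac34$. Under this prior $g/\sqrt d$ is an arm, and by (a) its mean is at least $\sigma\sqrt d/10$. On $E$, every pulled arm has mean at most $\sigma u\le\sigma\sqrt d/20$. Some $g$ therefore has
\[
\E[\Reg(T)]\ge\frac3{80}\,\sigma\sqrt d\,T=\frac3{80}\min\Big\{\frac{\nu\sqrt d}{2u}\Big(\frac\ell{16}\Big)^{1/q}T^{1/p},\ ST\Big\}.
\]
Since $\ell\ge\frac14\log n$ and $u=\mathcal O(\sqrt{\log T})$, the theorem follows.\qed

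\section{Proof of Theorem~\ref{thm:piece}}
Estimator $i$ is idle whenever $X_t\notin\mathcal A^i$. By Theorem~\ref{thm:conf} and a union bound, all $m$ confidence statements hold with probability at least $1-\delta$.

Suppose they hold and piece $i$ is selected in round $t$. The selection rule shows that the optimal mean reward is at most $\mu_i(\max I_t^i(X_t))$. The mean reward of $X_t$ is at least $\mu_i(\min I_t^i(X_t))$. Thus \eqref{eq:inst} holds with the quantities of estimator $i$.

The weights of all the estimators sum to at most $mk$. The four cases of Appendix~\ref{app:regret}, with this budget in place of $k$, give the result.\qed

\section{Proof of Theorem~\ref{thm:nb}}
For each cell $A$ of level $j$, fix $z\in A\cap\X$ and write $P_z(x)=\ip{\phi(x)}{\theta_*^A}$. Then $\|\theta_*^A\|\le S$, and $|b(x)-\ip{\phi(x)}{\theta_*^A}|\le\zeta_j$ on $A\cap\X$.

The confidence statement is automatic for a cell that has not yet been selected. For each $i\le T$, apply Theorem~\ref{thm:conf} to the $i$-th distinct cell selected, conditionally on the past at its first selection. With probability at least $1-1/T$, all the confidence statements hold. Since $|b|\le S$, the complementary event adds at most $2S$ to the expected regret.

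\paragraph{Regret in one cell.} Some active cell contains $X^*$, and its index at $X^*$ is at least $b(X^*)$. A round in which a cell of level $j$ is selected therefore has $\Delta_t\le2\rho_t+2\zeta_j$.

The cell is selected at most $\min\{n_j,T\}$ times, and these rounds are of three kinds. Idle rounds have $\rho_t\le S/T+\zeta_j/h$. At most $4k/h$ rounds have $w_t=h/4$, and in these $\rho_t\le2S$. All other rounds have $\rho_t=\nu_tw_t^{1/q}/h$. By H\"older's inequality and $q/p=q-1$, the total regret in the cell is at most
\begin{equation}\label{eq:cell}
2n_j\zeta_j+2\Big(S+\frac{n_j\zeta_j+8Sk+\nu k^{1/q}n_j^{1/p}}h\Big)\le\Gamma\,2^{js(q-1)},
\end{equation}
where $\Gamma=\mathcal O(\log^2T)$ does not depend on $j$.

\paragraph{Counting cells.} Let $M_j$ be the number of cells of level $j$ that are split. Clearly $M_j\le T/n_j$ and $M_j\le2^{jd}$.

A split cell was selected $n_j\ge2^{jsq}$ times. By \eqref{eq:cell}, it contains a point whose gap is at most $\Gamma2^{-js}$. Under Assumption~\ref{as:growth}, this point is within $\ell_\infty$ distance $r=(\Gamma2^{-js}/C_1)^{1/C_2}$ of $X^*$, so $M_j\le(2+2^jr)^d$. With or without that assumption, therefore, $M_j=\tO(2^{jsd_*})$.

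Each split creates at most $2^d$ cells, and only levels with $n_j\le T$ have splits. Summing \eqref{eq:cell} over all cells gives
\[
\Reg(T)\le\Gamma+\sum_{j:\,n_j\le T}2^dM_j\,\Gamma\,2^{(j+1)s(q-1)}
\le\tO\Big(1+\sum_{j:\,n_j\le T}\min\big\{2^{js(d_*+q-1)},\ T2^{-js}\big\}\Big).
\]
There are $\mathcal O(\log T)$ terms. Each is at most $T^{1-1/(q+d_*)}$: use the first entry of the minimum when $2^{js}\le T^{1/(q+d_*)}$, and the second otherwise.\qed

\end{document}
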